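# Graphical Lasso Discriminant Analysis With a Noise-Level Penalty Is Uniformly Improvable in Proportional Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*— Sparse discriminant analysis (SDA) plugs the Graphical Lasso into Fisher's rule. Xiong *et al.* proposed to correct this estimate and compared upper bounds on the resulting errors. We ask whether some correction lowers the misclassification rate itself, whatever the covariance matrix. We consider two balanced Gaussian classes, a dimension $p$ proportional to the sample size $m$ with any ratio, and a nonrandom penalty of order $m^{-1/2}$. The covariance matrix has its spectrum in a known compact subset of $(0,\infty)$ and is otherwise arbitrary. We prove that, for large $p$, one correction lowers the rate of SDA by a positive constant. This holds for every such covariance matrix and for all mean differences outside a set of vanishing probability under a Gaussian random-effects law. The proof shows that the Graphical Lasso cannot approach the Bayes rule of any sequence of priors. The correction solves a minimax problem, and we do not show that it is efficiently computable. When $p/m$ stays below one, we also give an explicit correction that lowers the normalized squared Frobenius risk by a constant.**

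***Index Terms*— Admissibility, classification, debiasing, Graphical Lasso, linear discriminant analysis.**

## I. Introduction

Linear discriminant analysis (LDA) needs an estimate of the precision matrix. When the dimension is comparable to the sample size or exceeds it, the inverse sample covariance is unreliable or does not exist. A common remedy is to use the Graphical Lasso [2] instead [3]. We call the resulting classifier SDA.

Xiong *et al.* [1] argued that the sparsity of this estimate costs classification accuracy and that a correction can recover some of it. Their classifier, $\mathcal{DBSDA}$, replaces the Graphical Lasso $\widehat\Theta$ by the desparsified matrix $2\widehat\Theta-\widehat\Theta S\widehat\Theta$ of [4], where $S$ is the sample covariance. Their analysis compares upper bounds, which does not order the true rates. In fact, this correction can raise the rate (Section V). The question behind their proposal therefore remains: *is there one correction that classifies better than SDA for every covariance matrix?*

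In fixed dimension, decision theory suggests that there is. Under suitable conditions, admissible estimators in exponential families are generalized Bayes and hence analytic [9]–[11], whereas an estimator with exact zeros is not analytic. That argument gives no lower bound on the improvement, which might vanish as the dimension grows. We prove a version that survives this limit.

*Contributions:* All results concern Gaussian data, proportional dimension, covariance spectra bounded away from zero and infinity, and penalties of order $m^{-1/2}$.

1. We prove that the Graphical Lasso is not asymptotically Bayes for any sequence of priors, under a class of weighted quadratic losses (Theorem 2). The priors may have arbitrary dependence between entries. No sparsity or irrepresentability condition is used, and the spectrum of the estimate is not constrained.
2. We deduce that one corrected classifier lowers the misclassification rate of SDA by a constant, for every covariance matrix in the class and for typical mean differences (Theorem 3). This includes $p>m$. The analogous statement holds for Frobenius risk (Theorem 4).
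3. When $p/m$ stays below one, we give an explicit desparsifying correction with a constant Frobenius gain (Theorem 5).

Section II sets up the model. Section III proves that the Graphical Lasso is not nearly Bayes. Section IV constructs and analyzes the corrections. Section V gives an example, and Sections VI and VII discuss related work and conclude.

## II. Preliminaries

Table I lists the notation. The letters $c,C$ denote positive constants that depend only on the fixed bounds $K,D$ introduced below. "W.h.p." means with probability tending to one as $p\to\infty$. We use standard Gaussian concentration and net arguments [17].

**TABLE I. Notation**

| Symbol | Definition |
|---|---|
| $\tau(A)$ | $\operatorname{tr}(A)/p$ |
| $\langle A,B\rangle$, $\lVert A\rVert$ | $\tau(AB)$ and $\lVert A\rVert_F/\sqrt p$, for symmetric $A,B$ |
| $\lVert A\rVert_{\rm op}$ | spectral norm |
| $V\cdot W$ | $\operatorname{tr}(V^TW)$ |
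| $\min(A,R)$, $A1\{A>R\}$ | functions applied to the eigenvalues of $A$ |
| $\Phi$ | standard normal distribution function |

### A. LDA for Binary Classification

We observe $m/2$ samples from each of $\mathcal N(\mu_+,\Sigma)$ and $\mathcal N(\mu_-,\Sigma)$. The two classes are equally likely at test time. Put $\delta=\mu_+-\mu_-$ and $n=m-2$.

Let $\bar\delta$ and $\bar\mu$ be the difference and the midpoint of the sample means. Fixed orthonormal within-class contrasts give a matrix $X\in\mathbb R^{n\times p}$ with independent $\mathcal N(0,\Sigma)$ rows, independent of the sample means. The pooled covariance is $S=X^TX/n$.

A symmetric matrix $A$ defines the classifier $x\mapsto\operatorname{sign}((x-\bar\mu)^TA\bar\delta)$. SDA takes $A$ to be

$$\widehat\Theta=\arg\min_{\Theta\succ0}\Big\{\operatorname{tr}(S\Theta)-\log\det\Theta+\lambda\sum_{i\ne j}|\Theta_{ij}|\Big\}.\tag{1}$$

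Fix any $K\ge2$.

*Assumption 1:* The penalty $\lambda$ is nonrandom, and both $p/n$ and $\Lambda:=\lambda\sqrt n$ lie in $[1/K,K]$.

*Assumption 2:* The spectrum of $\Sigma$ lies in $[1/K,K]$.

*Assumption 3:* The mean difference is drawn as $\delta\sim\mathcal N(0,\Omega/p)$, independently of the sampling noise. The spectrum of $\Omega$ lies in $[1/K,K]$.

The parameter $\theta=(\Sigma,\Omega)$ is unknown. Assumption 3 is a random-effects model in the style of [8]. It includes isotropic differences and $\Omega\propto\Sigma$.

### B. Misclassification Rate of a Plug-In Rule

For fixed $A$ and $\delta$, let $\mathcal E(A,\delta)$ be the error probability over the sample means and the test point. Define

$$M=\Omega+\frac{4p}{m}\Sigma,\qquad \Psi_\theta(A)=\frac{\tau(A\Omega)}{2\sqrt{\tau(A\Sigma AM)}},\qquad \mathcal L_\theta(A)=\Phi(-\Psi_\theta(A)).$$

*Theorem 1:* Fix $D\ge1$. Under Assumptions 1–3, $\mathbb E_\delta|\mathcal E(A,\delta)-\mathcal L_\theta(A)|\to0$, uniformly over $\theta$ and over symmetric $A$ with $1/D\le\|A\|\le D$ and $\|A\|_{\rm op}\le Dp^{1/4}$.

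*Proof:* Write $\bar\delta=\delta+\xi$ with $\xi\sim\mathcal N(0,4\Sigma/m)$. Integrating over the test point and $\bar\mu$ gives

$$\mathcal E(A,\delta)=\mathbb E_\xi\,\Phi\Big(-\frac{\delta^TA\bar\delta}{2\sqrt{(1+1/m)Q(A)}}\Big),\qquad Q(A)=|\Sigma^{1/2}A\bar\delta|^2.\tag{2}$$

Over $(\delta,\xi)$, the numerator has mean $\tau(A\Omega)$ and variance at most $C\|A\|^2/p$. The variable $Q(A)$ has mean $\tau(A\Sigma AM)\ge c$ and variance at most $C\|A\|_{\rm op}^2\|A\|^2/p$. Both variances tend to zero. □

### C. Stability of the Graphical Lasso

The minimizer in (1) exists and is unique when $S$ has positive diagonal [6]. With $\widehat\Sigma=\widehat\Theta^{-1}$, it is characterized by

$$\widehat\Sigma=S+Y,\qquad Y_{ii}=0,\qquad Y_{ij}\in\lambda\,\partial|\widehat\Theta_{ij}|\quad(i\neq j).\tag{3}$$

Pairing (3) with $\widehat\Theta$ gives

$$\tau(S\widehat\Theta)+\frac\lambda p\sum_{i\ne j}|\widehat\Theta_{ij}|=1.\tag{4}$$

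The next lemma is a self-concordance estimate in the sense of [15].

*Lemma 1:* Let primes refer to another input $S'$, and suppose that $\epsilon:=\|\widehat\Theta^{1/2}(S'-S)\widehat\Theta^{1/2}\|_F\le1/4$. Then $(1-2\epsilon)\widehat\Theta\preceq\widehat\Theta'\preceq(1+2\epsilon)\widehat\Theta$, and

$$|\widehat\Theta'_{ij}-\widehat\Theta_{ij}|\le2\epsilon(\widehat\Theta_{ii}\widehat\Theta_{jj})^{1/2},\qquad |Y'_{ij}-Y_{ij}|\le3\epsilon(S_{ii}S_{jj})^{1/2}.$$

*Proof:* Let $R=\widehat\Sigma^{1/2}\widehat\Theta'\widehat\Sigma^{1/2}$ have eigenvalues $r_k$, and put $a=\|R-I\|_F$. By (3) and monotonicity of the subdifferential,

$$\frac{a^2}{1+a}\le\sum_k\frac{(r_k-1)^2}{r_k}=\operatorname{tr}\big((\widehat\Theta'-\widehat\Theta)(\widehat\Sigma-\widehat\Sigma')\big)\le\operatorname{tr}\big((\widehat\Theta'-\widehat\Theta)(S-S')\big)\le a\epsilon.$$

Hence $a\le4\epsilon/3$ and $\|R^{-1}-I\|_F\le2\epsilon$. The entrywise bounds follow from Cauchy–Schwarz and $\widehat\Sigma_{ii}=S_{ii}$. □

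## III. Main Theory: The Graphical Lasso Is Not Nearly Bayes

The classifier does not depend on the scale of its matrix, so we work with $T=\widehat\Theta/\tau(\widehat\Theta)$.

*Theorem 2:* Fix $D\ge1$ and a sequence $p\to\infty$ satisfying Assumption 1. For each $p$, let $\theta$ be a random parameter with finitely many values. Attach to each value:

- a covariance matrix $\Sigma_\theta$ satisfying Assumption 2;
- symmetric matrices $P_\theta,M_\theta,B_\theta$ with spectra in $[1/D,D]$;
- measurable weights $u_\theta(\Theta),v_\theta(\Theta)\in[1/D,D]$, each changing by at most $D\epsilon$ when $\Theta$ is replaced by $\Theta'$ with $(1-\epsilon)\Theta\preceq\Theta'\preceq(1+\epsilon)\Theta$, $\epsilon\le1/2$.

Given $\theta$, let the rows of $X$ be independent $\mathcal N(0,\Sigma_\theta)$. Put $\mathcal Q_\theta A=(P_\theta AM_\theta+M_\theta AP_\theta)/2$. Then

$$\Big\|\mathbb E\big[u_\theta(\widehat\Theta)\,\mathcal Q_\theta T-v_\theta(\widehat\Theta)\,B_\theta\,\big|\,X\big]\Big\|\tag{5}$$

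does not tend to zero in probability.

The matrix in (5) is the posterior gradient of a quadratic loss, evaluated at $T$. There is no bound on the number of values of $\theta$.

The proof occupies this section. **We assume throughout that (5) tends to zero in probability.** We show that the entries of $\widehat\Theta$ then become analytic along suitable lines in the data space. This forces their signs, and then their values, to be determined by $\theta$, which contradicts (3).

Put $\bar{\mathcal Q}=\mathbb E[u\mathcal Q\mid X]$, $\bar B=\mathbb E[vB\mid X]$ and $A^*=\bar{\mathcal Q}^{-1}\bar B$. The operator $\bar{\mathcal Q}$ is self-adjoint on symmetric matrices, with spectrum in $[D^{-3},D^3]$. Therefore

$$\|T-A^*\|=o_P(1).\tag{6}$$

Write $X=Z\Sigma_\theta^{1/2}$ with $Z$ standard Gaussian. Let $e=\{i,j\}$ be a uniformly random pair of distinct indices, independent of everything else, and let $\operatorname{avg}_e$ denote the average over pairs. Set

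$$x_e=\sqrt n\,\widehat\Theta_{ij},\qquad y_e=\sqrt n\,Y_{ij}\in\Lambda\,\partial|x_e|.$$

We repeatedly use $\operatorname{avg}_e nA_e^2\le C\|A\|^2$ for symmetric $A$. Passing to a subsequence, we may assume that $\Lambda$ converges.

### A. Spectral Bounds and Smooth Surrogates

*Lemma 2:* W.h.p., $c\le\tau(\widehat\Theta)\le\|\widehat\Theta\|\le C$. For every $\epsilon>0$ there is $R$ such that $\|\widehat\Theta1\{\widehat\Theta>R\}\|\le\epsilon$ w.h.p.

*Proof:* Expand
$$A^*=D^{-3}\sum_{k\ge0}(\mathrm{Id}-D^{-3}\bar{\mathcal Q})^k\bar B.$$
The $k$th term has norm at most $(1-D^{-6})^k$ and spectral norm at most $2^k$. By (6), w.h.p. $\|T\|\le C$, and for every $\epsilon$ there is $R$ such that w.h.p. $T$ is within $\epsilon$ of the set $\{\|A\|_{\rm op}\le R\}$. Equivalently,

$$\|T-\min(T,R)\|\le\epsilon.\tag{7}$$

This implies $\|T1\{T>2R\}\|\le2\epsilon$. It remains to bound $\nu=1/\tau(\widehat\Theta)$ on both sides.

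First, $\nu\le\tau(\widehat\Sigma)=\tau(S)\le C$ w.h.p.

Next, for a small constant $\alpha$, a union bound shows that w.h.p. $|S^{1/2}w|\ge c|w|$ for all $\alpha p$-sparse vectors $w$. Also $\|S\|_{\rm op}\le C$ w.h.p. Splitting an arbitrary $w$ into its $\lfloor\alpha p\rfloor$ largest coordinates and the rest gives
$$|S^{1/2}w|\ge c|w|-C|w|_1/\sqrt p.$$
Average this inequality over the columns of $T$. Their average length is at least $\tau(T)=1$. By (4), their average $\ell_1$ norm is at most $1+\nu/\lambda$, and $\tau(ST)\le\nu$. Using (7) and $\min(T,R)^2\preceq RT$, we get
$$c-C\nu-o(1)\le\tau(TST)^{1/2}\le\sqrt{R\nu}+C\epsilon.$$
A small fixed $\epsilon$ gives $\nu\ge c$. □

*Lemma 3:* For $\eta\in(0,1)$, let $J$ be a finite convex function, possibly depending on $p,\theta,\eta$. Suppose that, for each fixed $\eta$ and uniformly in $\Theta\succ0$,

$$J(\Theta)-J(\widehat\Theta)\ge\langle Y,\Theta-\widehat\Theta\rangle-C\eta^2-o_P(1)(1+\|\Theta\|).\tag{8}$$

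Let $\Theta^\eta$ minimize $\tau(S\Theta)-\tau(\log\Theta)+J(\Theta)+\frac\eta2\|\Theta\|^2$. For every $\epsilon>0$ and all sufficiently small fixed $\eta$, we have $\|\Theta^\eta-\widehat\Theta\|\le\epsilon$ w.h.p.

*Proof:* Put $E=\widehat\Sigma^{1/2}\Theta^\eta\widehat\Sigma^{1/2}-I$. Compare the objective at $\Theta^\eta$ and at $\widehat\Theta$, using (3) and (8):
$$\tau(E-\log(I+E))+\tfrac\eta2\big(\|\Theta^\eta\|^2-\|\widehat\Theta\|^2\big)\le C\eta^2+o_P(1)(1+\|\Theta^\eta\|).$$
The first term is nonnegative. Hence, w.h.p., $\|\Theta^\eta\|^2\le\|\widehat\Theta\|^2+C\eta$ and the first term is at most $C\eta$. Since $|t|\le C(\sqrt\phi+\phi)$ for $\phi=t-\log(1+t)$, we obtain $\tau|E|\le C\sqrt\eta$. By positivity,
$$\langle\Theta^\eta,\widehat\Theta\rangle\ge\tau\big((I+E)\widehat\Theta^21\{\widehat\Theta\le R\}\big)\ge\|\widehat\Theta\|^2-\|\widehat\Theta1\{\widehat\Theta>R\}\|^2-CR^2\sqrt\eta.$$
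Expand $\|\Theta^\eta-\widehat\Theta\|^2$, choose $R$ by Lemma 2, and then choose $\eta$. □

From now on, $\Theta^\eta$ refers to the choice $J(\Theta)=(\lambda/p)\sum_{i\ne j}|\Theta_{ij}|$, which satisfies (8). We compute it after projecting $Z$, in Frobenius norm, onto $\{\|Z\|_{\rm op}\le2(\sqrt n+\sqrt p)\}$. The projection changes nothing w.h.p. By strong convexity, $Z\mapsto\sqrt n\,\Theta^\eta$ is then $(C/\eta)$-Lipschitz in Frobenius norms. Write $x_e^\eta=\sqrt n\,\Theta_e^\eta$.

Let a superscript $\circ$ refer to an independent copy of $Z$, with the same $\theta$ and $e$. For any random set $\mathcal F$ of pairs,

$$\mathbb P(e\in\mathcal F)\to0\quad\Longrightarrow\quad\operatorname{avg}_e\,(x_e-x_e^\circ)^21\{e\in\mathcal F\}=o_P(1).\tag{9}$$

Indeed, Gaussian concentration bounds the fourth moment of $x_e^\eta-x_e^{\eta\circ}$ for fixed $\eta$. Thus (9) holds for $x^\eta$, and Lemma 3 transfers it to $x$.

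### B. Lines in the Data Space

Fix $\rho\in[0,1)$ and $L<\infty$. Write $Z=\rho Z_1+\kappa Z_2$, where $\kappa=\sqrt{1-\rho^2}$ and $Z_1,Z_2$ are independent standard Gaussian matrices. A *probe* is a sequence of families $V_e=V_e(\theta,Z_1)\in\mathbb R^{n\times p}$ such that

$$\sum_e(V_e\cdot W)^2\le L^2\|W\|_F^2\qquad\text{for all }W.\tag{10}$$

In particular, $\|V_e\|_F\le L$. For a quantity $f$ computed from $(\theta,e,Z_1,Z)$, let $f(t)$ be its value when $Z$ is replaced by $Z+tV_e$.

The shifted variables have likelihood ratio
$$\ell_t=\exp\Big(\frac{t\,Z_2\cdot V_e}{\kappa}-\frac{t^2\|V_e\|_F^2}{2\kappa^2}\Big),$$
and $\mathbb E\ell_t^2\le\exp(t^2L^2/\kappa^2)$. Therefore

$$\mathbb E|f(t)|\le\exp\big(t^2L^2/(2\kappa^2)\big)\,\big(\mathbb Ef(0)^2\big)^{1/2}.\tag{11}$$

In particular, $o_P(1)$ and $O_P(1)$ bounds transfer from $t=0$ to every fixed $t$.

*Lemma 4:* Let $f=f_e(\theta,Z)$ satisfy $|f|\le1$, and suppose that $f(t)-f(0)=o_P(1)$ for every probe and every $t$. Let $Z\mapsto(g_e(\theta,Z))_e$ be $L$-Lipschitz into Euclidean space, with $L$ fixed. Then $\mathbb E\operatorname{Cov}(f_e,g_e\mid\theta,e)\to0$.

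*Proof:* The Gaussian covariance identity [16], integrated by parts in $Z_2$, reads
$$\mathbb E\operatorname{Cov}(f_e,g_e\mid\theta,e)=\int_0^1\mathbb E\big[f_e(\theta,\rho Z_1+\kappa Z_2)\,Z_2\cdot\nabla g_e(\theta,Z_1)\big]\,\frac{d\rho}{\kappa}.$$
It extends from smooth to bounded $f$ by $L^2$ approximation. For each $\rho<1$, the family $V_e=\nabla g_e(\theta,Z_1)$ is a probe. Hence
$$\mathbb E[f(0)(\ell_t-1)]=\mathbb E[f(t)-f(0)]\to0.$$
As $t\to0$, we have $(\ell_t-1)/t\to Z_2\cdot V_e/\kappa$ in $L^1$, uniformly in $p$. So the integrand tends to zero. It is bounded by the integrable function $L/\kappa$. □

### C. Analyticity That Survives the Limit

*Lemma 5:* For every probe, the processes $(x_e(t),y_e(t))_{t\in\mathbb R}$ are tight for locally uniform convergence. In every subsequential limit $(x,y)$, the function $x$ is almost surely real analytic. Moreover, either $x\equiv0$, or $x$ has isolated zeros and does not change sign.

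*Proof:* Put $U=V_e\Sigma_\theta^{1/2}$, so that $X(t)=X+tU$.

*1) Tightness.* By (10), $\sum_e\|\mathcal AV_e\|_F^2\le L^2\|\mathcal A\|_{\rm HS}^2$ for every linear map $\mathcal A$. Thus
$$\sum_e\|\widehat\Theta^{1/2}U^TX\widehat\Theta^{1/2}\|_F^2\le L^2n\operatorname{tr}(\Sigma_\theta\widehat\Theta)\operatorname{tr}(S\widehat\Theta),\qquad\sum_e\|U\widehat\Theta^{1/2}\|_F^2\le L^2n\operatorname{tr}(\Sigma_\theta\widehat\Theta).$$
Both traces are $O_P(p)$, by Lemma 2 and (4). Since $\dot S(t)=(U^TX+X^TU+2tU^TU)/n$, it follows that
$$\|\widehat\Theta^{1/2}\dot S(t)\widehat\Theta^{1/2}\|_F=O_P(n^{-1/2})$$
uniformly on bounded intervals. Lemma 1 gives, on such intervals,

$$(1-o_P(1))\widehat\Theta\preceq\widehat\Theta(t)\preceq(1+o_P(1))\widehat\Theta.\tag{12}$$

We may therefore apply Lemma 1 between any two points of the interval. The diagonal entries of $\widehat\Theta$ and $S$ at the random indices $i,j$ are $O_P(1)$. So $x_e(\cdot)$ and $y_e(\cdot)$ have $O_P(1)$ Lipschitz constants. Their values at zero are also $O_P(1)$, which proves tightness.

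*2) The posterior along the line.* Let $\mathbb E_t$ denote expectation over a parameter $\theta'$ drawn from the posterior evaluated at $X(t)$, with $U$ held fixed. Moving from $t$ to $t+z$ multiplies the likelihood of $\theta'$ by
$$1+\omega_{t,z}=\exp(-z\sigma_t-z^2q/2),$$
where
$$\sigma_t=\operatorname{tr}\big(X(t)\Sigma_{\theta'}^{-1}U^T\big),\qquad q=\operatorname{tr}\big(U\Sigma_{\theta'}^{-1}U^T\big)\in[0,K^2L^2].$$
By (10), $\sum_e\sigma_0^2\le L^2K^4\|Z\|_F^2$ for every $\theta'$. Hence $\mathbb E_0\sigma_0^2=O_P(1)$, and (11) gives $\mathbb E_t\sigma_t=O_P(1)$ for every fixed $t$.

Let $d(t)$ be the marginal density of the data, evaluated at $X(t)$. Then
$$(\log d)'=-\mathbb E_t\sigma_t,\qquad(\log d)''=\operatorname{Var}_t\sigma_t-\mathbb E_tq\ge-K^2L^2.$$
So $(\log d)'(t)+K^2L^2t$ is nondecreasing. Its bounds at the endpoints of a bounded interval therefore hold throughout that interval. Consequently, for every fixed $a$,
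$$\sup_{|t|\le a}\mathbb E_t\exp|\sigma_t|\le\exp(K^2L^2/2)\sup_{|t|\le a}\frac{d(t+1)+d(t-1)}{d(t)}=O_P(1).$$
For complex $|z|\le1/4$, we have $|\omega_{t,z}|\le|z|(|\sigma_t|+q)\exp((|\sigma_t|+q)/4)$. Thus, uniformly in such $z$,

$$\sup_{|t|\le a}\mathbb E_t|\omega_{t,z}|^2\le O_P(1)\,|z|^2.\tag{13}$$

*3) An entrywise bound for tilted Bayes rules.* Fix the data, and let $\mathbb E'$ denote posterior expectation. Put $r=1/(2D^6)$. For complex functions $\omega,\omega'$ of the parameter, with posterior $L^2$ norms at most $r$, define
$$A(\omega,\omega')=\big(\mathbb E'[(1+\omega)u\mathcal Q]\big)^{-1}\,\mathbb E'[(1+\omega')vB].$$
Take independent posterior draws $\theta_0,\theta_1,\dots$. The Neumann series can be written as
$$A(\omega,\omega')=\sum_{k\ge0}(-1)^k\,\mathbb E'\big[\omega(\theta_1)\cdots\omega(\theta_k)(1+\omega'(\theta_0))\,W_k\big],$$
where
$$W_k=\bar{\mathcal Q}^{-1}u_{\theta_1}\mathcal Q_{\theta_1}\cdots\bar{\mathcal Q}^{-1}u_{\theta_k}\mathcal Q_{\theta_k}\bar{\mathcal Q}^{-1}v_{\theta_0}B_{\theta_0}.$$
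The matrix $W_k$ does not depend on the tilts, and $\|W_k\|\le D^{6k+5}$. Cauchy–Schwarz gives

$$\sqrt n\,|A(\omega,\omega')_e|\le\alpha_e:=2\sum_{k\ge0}r^k\big(n\,\mathbb E'(W_k)_e^2\big)^{1/2}.\tag{14}$$

By Minkowski's inequality, $\operatorname{avg}_e\alpha_e^2\le C$. The bound (14) holds for all tilts at once, so the tilt may depend on $e$. The entry $\sqrt nA(\omega,\omega')_e$ is holomorphic in the tilts. By Cauchy's estimate, it is $C\alpha_e$-Lipschitz on the tilts of norm at most $r/2$.

*4) Passing to the limit.* Fix an integer $a$. By (13), there is a random radius $r_a$ with $1/r_a=O_P(1)$ such that $\omega_{t,z}$ has norm at most $r/4$ for all $|t|\le a$ and $|z|\le r_a$. For rational $t\in[-a,a]$, apply part 3 at $X(t)$ and set
$$F_t(z)=\tau(\widehat\Theta(t))\,\sqrt n\,A(\omega_{t,z},\omega_{t,z})_e.$$
This function is holomorphic on $|z|<r_a$. Its supremum there is $O_P(1)$, by (14), Lemma 2 and (11).

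For fixed real $z$, (12) shows that the weights at $t+z$ and at $t$ have ratio $1+o_P(1)$, uniformly in $\theta'$. The normalizing constant of the posterior cancels in $A^*$. So, on $\{|z|<r_a\}$, we have $A^*(t+z)=A(\omega,\omega')$ with both tilts within $o_P(1)$ of $\omega_{t,z}$. Combining the Lipschitz bound with (6), (11) and (12), we find on this event
$$x_e(t+z)=F_t(z)+o_P(1).$$

By Montel's theorem, the functions $\zeta\mapsto F_t(r_a\zeta)$ are tight as holomorphic functions on the unit disc. Take a joint limit of $(x_e,y_e)$, all the radii, and these countably many functions. The limiting radii are positive. Around every rational $t\in[-a,a]$, the limit $x$ agrees with a holomorphic function at the rational points of an interval whose radius does not depend on $t$. By continuity, $x$ is real analytic on $\mathbb R$.

Finally, $y(t)\in\Lambda\,\partial|x(t)|$ holds in the limit. If $x\not\equiv0$, its zeros are isolated, so the continuous function $y$ takes only the values $\pm\Lambda$. It is therefore constant, and $x$ does not change sign. □

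### D. Proof of Theorem 2

*Step 1: The signs are determined by $\theta$.* Pass to a subsequence along which $x_e$ converges in law to some $x_\infty$. Choose $\epsilon_p\to0$ so slowly that $\mathbb P(|x_e|\le\epsilon_p)\to\mathbb P(x_\infty=0)$. Put
$$f_e=\operatorname{sign}(x_e)1\{|x_e|>\epsilon_p\},\qquad\psi_\epsilon(x)=\max(-1,\min(1,x/\epsilon)).$$
Then

$$\lim_{\epsilon\to0}\limsup_p\mathbb E(f_e-\psi_\epsilon(x_e))^2=0.\tag{15}$$

Take any probe and any limit $x$ from Lemma 5. By Fubini's theorem, $\mathbb P(x(t)=0,\ x\not\equiv0)=0$ for almost every $t$. Inequality (11), applied to bounded continuous functionals of the path, passes to the limit. So the law of each translate of $x$ is absolutely continuous with respect to the law of $x$, and the same probability is zero for every $t$.

Lemma 5 now gives $\operatorname{sign}x(t)=\operatorname{sign}x(0)$ almost surely for every fixed $t$. Together with (15) and (11), this yields $f_e(t)-f_e(0)=o_P(1)$.

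Apply Lemma 4 with $g_e=\psi_\epsilon(x_e^\eta)$. By (15) and Lemma 3, $\limsup_p\mathbb E(f_e-g_e)^2$ can be made arbitrarily small. Hence $\mathbb E\operatorname{Var}(f_e\mid\theta,e)\to0$. If $s_e(\theta)\in\{-1,0,1\}$ is a conditional mode of $f_e$, then

$$\mathbb P(f_e\ne s_e)\to0.\tag{16}$$

We also need

$$\operatorname{avg}_e\,x_e^21\{s_e=0\}=o_P(1).\tag{17}$$

Let $\mathcal F=\{e:s_e=0,\ f_e\ne0\}$, and put
$$w=\operatorname{avg}_ex_e^21\{e\in\mathcal F\},\qquad w'=\operatorname{avg}_ex_e^21\{e\in\mathcal F,\ f_e^\circ=0\}.$$
By (9) and (16), $w'=o_P(1)$. A mode has probability at least $1/3$, so $\mathbb E[w'\mid\theta,Z]\ge w/3$. Since $w'\le w$, we get $\mathbb P(w'\ge w/6\mid\theta,Z)\ge1/5$. Thus $w=o_P(1)$. The remaining pairs contribute at most $\epsilon_p^2$ to (17).

*Step 2: The values are determined by $\theta$.* Define a quadratic surrogate for the penalty by
$$J(\Theta)=\frac2{pn}\sum_e\chi_e(\sqrt n\,\Theta_e),\qquad\chi_e(x)=\begin{cases}\Lambda s_ex,&s_e\ne0,\\ x^2/(4\eta^2),&s_e=0.\end{cases}$$
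It satisfies (8). On the pairs with $s_e\ne0$, use Cauchy–Schwarz and $\operatorname{avg}_e(y_e-\Lambda s_e)^21\{s_e\ne0\}=o_P(1)$, which follows from (16). On the other pairs, use (17), $y_ex_e\ge0$, and $x^2/(4\eta^2)\ge y_ex-\eta^2\Lambda^2$.

Let $\Xi$ be the minimizer from Lemma 3 for this $J$. It solves
$$S-\Xi^{-1}+\mathcal R\Xi+W=0,$$
where the self-adjoint operator $\mathcal R\succeq\eta\,\mathrm{Id}$ and the matrix $W$ do not depend on the data. Put $\mathcal HA=\Xi^{-1}A\Xi^{-1}+\mathcal RA$. Differentiating along a probe gives
$$\mathcal H\dot\Xi=-\dot S,\qquad\mathcal H\ddot\Xi=2\,\Xi^{-1}\dot\Xi\,\Xi^{-1}\dot\Xi\,\Xi^{-1}-\ddot S.$$
The norm $|A|_{\mathcal H}=\operatorname{tr}(A\mathcal HA)^{1/2}$ dominates both $\sqrt\eta\|A\|_F$ and $\|\Xi^{-1/2}A\Xi^{-1/2}\|_F$. Pairing the two equations with $\dot\Xi$ and $\ddot\Xi$ gives
$$|\dot\Xi|_{\mathcal H}\le\eta^{-1/2}\|\dot S\|_F,\qquad|\ddot\Xi|_{\mathcal H}\le2|\dot\Xi|_{\mathcal H}^2+\eta^{-1/2}\|\ddot S\|_F.$$
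On bounded intervals, $\|\dot S\|_F=O_P(n^{-1/2})$ and $\|\ddot S\|_F=O(1/n)$. So, for fixed $\eta$, the second derivative of $\sqrt n\,\Xi_e(t)$ tends to zero uniformly on such intervals.

By Lemma 3 and (11), letting $\eta\to0$ shows that every limit $x$ in Lemma 5 is affine. An affine function that does not change sign on $\mathbb R$ is constant. Thus $x_e(t)-x_e(0)=o_P(1)$ for every probe.

Apply Lemma 4 with $f_e=\tanh x_e$ and $g_e=\tanh x_e^\eta$. As in Step 1, $\mathbb E\operatorname{Var}(\tanh x_e\mid\theta,e)\to0$. By tightness, $x_e-x_e^\circ=o_P(1)$, and (9) strengthens this to $\operatorname{avg}_e(x_e-x_e^\circ)^2=o_P(1)$. The diagonal entries of $\Theta^\eta$ have conditional variance at most $C/(n\eta^2)$, so Lemma 3 handles the diagonal. Altogether,

$$\|\widehat\Theta-\widehat\Theta^\circ\|=o_P(1).\tag{18}$$

*Step 3: The contradiction.* Write $\Sigma=\Sigma_\theta$. Let $G$ have zero diagonal and entries
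$$G_{ij}=\operatorname{sign}(S_{ij}-\Sigma_{ij})\,(|S_{ij}-\Sigma_{ij}|-\lambda)_+.$$
Compute $G$ from the projected $Z$ of Section III-A, so that it is $(C/\sqrt n)$-Lipschitz in Frobenius norms. Put $G_0=G-\mathbb E[G\mid\theta]$.

The variables $\sqrt n(S_{ij}-\Sigma_{ij})$ have bounded fourth moments. They are uniformly asymptotically centered normal, with variances at least $K^{-2}$. Hence $\|\mathbb E[G\mid\theta]\|\to0$ and $\mathbb E[\|G\|^2\mid\theta]\ge c$, uniformly in $\theta$. Gaussian concentration gives $\|G\|^2\ge c$ w.h.p. Applied over a net of the unit sphere, it also gives $\|G_0\|_{\rm op}\le C$ w.h.p.

Since $|Y_{ij}|\le\lambda$, we have $\|\widehat\Sigma\|\le C$ w.h.p., and

$$\langle\widehat\Sigma-\Sigma,G_0\rangle=\langle S-\Sigma+Y,G\rangle+o_P(1)\ge\|G\|^2-o_P(1)\ge c-o_P(1).\tag{19}$$

Now fix $\epsilon>0$ and put $N=(\widehat\Theta+\epsilon I)^{-1}$. We bound the left side of (19) in three parts.

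- Since $0\preceq\widehat\Sigma-N\preceq\epsilon\widehat\Sigma^2$, we have $|\langle\widehat\Sigma-N,G_0\rangle|\le C\epsilon$ w.h.p.
- By (18), $\|N-N^\circ\|\le\epsilon^{-2}\|\widehat\Theta-\widehat\Theta^\circ\|=o_P(1)$.
- Given $(\theta,Z^\circ)$, the variable $\langle N^\circ-\Sigma,G_0\rangle$ is centered and $O(1/p)$-Lipschitz in $Z$, so it is $o_P(1)$.

Thus the left side of (19) is at most $C\epsilon+o_P(1)$. For small $\epsilon$, this is a contradiction. □

*Remark 1:* The probes depend on the unknown $\Sigma$. This is allowed because they serve only to rule out a prior. They move $X$ rather than a single entry of $S$, so the argument applies when $S$ is singular.

## IV. Proposed Corrections

We first remove possible outlying eigenvalues, so that Theorem 1 applies. We then define the correction and prove its properties.

### A. Trimming the SDA Matrix

Let $D_0$ be a large constant, fixed in Lemma 6. Define a matrix $T_0$ and a number $b\ge0$ from $T$ as follows.

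- If $\|T\|>D_0$, put $T_0=I$ and $b=1$.
- Otherwise, let $\pi(a)$ be the fraction of eigenvalues of $T$ exceeding $a$. Let $a$ be the smallest minimizer of $a^2\pi(a)$ on $[p^{1/8},p^{1/4}]$. Put $T_0=\min(T,a)$ and $b=\|T-T_0\|^2$.

In Lemma 6 and in the proof of Theorem 3, $o(1)$ denotes a function of $\delta$ whose $L^1$ norm tends to zero, uniformly in all other quantities.

*Lemma 6:* For suitable constants $D_0$ and $c_1>0$,
$$\mathcal E(T,\delta)\ge\mathcal L_\theta(T_0)+c_1b-o(1).$$

*Proof:* For a centered Gaussian vector $g$ and any fixed $w$, we have $\mathbb E\exp(-t|g+w|^2)\le(1+2t\,\mathbb E|g|^2)^{-1/2}$. Markov's inequality then gives, for every $\delta$ and every symmetric $A\neq0$,

$$\mathbb P_\xi\big(Q(A)\le c\,\epsilon\|A\|^2\big)\le2\sqrt\epsilon.\tag{20}$$

Suppose that $\|T\|>D_0$. The numerator in (2) has mean at most $K$ and standard deviation at most $C\|T\|/\sqrt p$. By (20),
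$$\mathcal E(T,\delta)\ge\tfrac12-2\sqrt\epsilon-\frac{C}{D_0\sqrt\epsilon}-o(1).$$
Since $\mathcal L_\theta(I)\le\frac12-c$, a small $\epsilon$ and a large $D_0$ settle this case.

Suppose that $\|T\|\le D_0$, and put $N=T-T_0$. The identity $\int_0^\infty2t\,\pi(t)\,dt=\|T\|^2$ gives $a^2\pi(a)\le4D_0^2/\log p$. Also $\tau(N)\le D_0^2/a\to0$, so the numerator in (2) is $\tau(T_0\Omega)+o_P(1)$.

The range of $\Sigma^{1/2}N$ has dimension $p\pi(a)$. The projection of $\Sigma^{1/2}T_0\bar\delta$ onto it therefore has expected squared length at most $Ca^2\pi(a)\to0$. Hence
$$Q(T)=\tau(T_0\Sigma T_0M)+Q(N)+o_P(1).$$
Both $\tau(T_0\Omega)$ and $\tau(T_0\Sigma T_0M)$ lie in $[c,C]$. So (2) gives
$$\mathcal E(T,\delta)\ge\mathcal L_\theta(T_0)+c\,\mathbb E_\xi\min(Q(N),1)-o(1).$$
By (20) and $\|N\|\le D_0$, the expectation is at least $c\|N\|^2$. □

### B. The Corrected Classifier

Let $\mathscr H$ be the set of measurable maps $X\mapsto H(X)$ into symmetric matrices with $\|H\|\le1$ and $\|H\|_{\rm op}\le p^{1/4}$. Taking gradients with respect to $\langle\cdot,\cdot\rangle$, define
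$$\mathcal G_\theta(H)=\mathbb E_\theta\big[b-\langle\nabla\mathcal L_\theta(T_0),H\rangle\big].$$
The set $\mathscr H$ is convex and weak-* compact in $L^\infty$ of Lebesgue measure. Each $\mathcal G_\theta$ is affine and weak-* continuous. Thus there is a maximizer $H^*$ of $\inf_\theta\mathcal G_\theta$, where the infimum is over all parameters allowed by Assumptions 2 and 3. The corrected classifier uses

$$\widetilde\Theta=T_0+\eta H^*(X).\tag{21}$$

It depends on the data and on $(p,n,\lambda,K)$, but not on $\theta$.

### C. Theoretical Properties

For a matrix $A(X)$, the misclassification rate is $\operatorname{Err}(A;\Sigma,\delta)=\mathbb E_X\mathcal E(A(X),\delta)$.

*Theorem 3 (Uniform improvement of SDA):* For every $K$, there are constants $\eta,c>0$ and a sequence $\epsilon_p\to0$ with the following property. For all large $p$, and all $n,\lambda,\Sigma,\Omega$ satisfying Assumptions 1–3,
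$$\mathbb P_{\delta\sim\mathcal N(0,\Omega/p)}\Big\{\operatorname{Err}(\widetilde\Theta;\Sigma,\delta)\le\operatorname{Err}(\widehat\Theta;\Sigma,\delta)-c\Big\}\ge1-\epsilon_p.$$

*Proof:* Put $\mathcal Q_\theta A=(\Sigma AM+MA\Sigma)/2$, $a=\tau(A\Omega)$ and $q=\langle A,\mathcal Q_\theta A\rangle$. Differentiation gives

$$\nabla\mathcal L_\theta(A)=u\,\mathcal Q_\theta A-v\,\Omega,\qquad v=\frac{\Phi'(a/(2\sqrt q))}{2\sqrt q},\qquad u=\frac{av}{q}.\tag{22}$$

For a finitely supported prior on $\theta$, let $\Gamma=\mathbb E[\nabla\mathcal L_\theta(T_0)\mid X]$. We claim that there is $c_2>0$ such that, for all large $p$, all allowed $(n,\lambda)$ and all such priors,

$$\mathbb Eb+\mathbb E\|\Gamma\|^2\ge c_2.\tag{23}$$

Otherwise, both terms tend to zero along some sequence. Then $\|T\|\le D_0$ w.h.p. and $\|T-T_0\|=o_P(1)$. It follows that $\|\mathbb E[\nabla\mathcal L_\theta(T)\mid X]\|=o_P(1)$.

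Use (22), with $A=\Theta/\tau(\Theta)$, to define weights $u_\theta(\Theta)$ and $v_\theta(\Theta)$. In doing so, truncate $q$ above at a constant that is not reached when $\|A\|\le D_0$. These weights lie in $[c,C]$, because $a\in[1/K,K]$ and $q\ge c$.

They also have the stability required in Theorem 2. If $\Theta'-\Theta=\Theta^{1/2}E\Theta^{1/2}$ with $\|E\|_{\rm op}\le\epsilon$, then Hölder's inequality for Schatten norms gives $\|\Theta'-\Theta\|\le\epsilon\|\Theta\|$. So $a$ and $q$ change by relative amounts $O(\epsilon)$. We have contradicted Theorem 2 with $P_\theta=\Sigma$, $M_\theta=M$ and $B_\theta=\Omega$. This proves (23).

By (22), there is a constant $D_1\ge1$ such that $-\Gamma/D_1\in\mathscr H$. For this choice of $H$, the prior average of $\mathcal G_\theta(H)$ is at least $c_3:=c_2/D_1$.

We now use the minimax theorem [18]: maximum and infimum commute for a function on a product of two convex sets that is affine in each argument, provided the maximizing set is compact and the function is continuous on it. Applied to $\mathscr H$ and the finitely supported priors, it gives
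$$\mathcal G_\theta(H^*)\ge c_3\qquad\text{for every }\theta.$$

The Hessian of $\mathcal L_\theta$ is bounded on $\{1/2\le\|A\|\le D_0+1\}$. For $\eta\le\min(c_1,1/4)$, Theorem 1, Lemma 6 and Taylor's formula yield
$$\begin{aligned}\operatorname{Err}(\widehat\Theta;\Sigma,\delta)-\operatorname{Err}(\widetilde\Theta;\Sigma,\delta)&\ge\mathbb E_\theta\big[c_1b-\eta\langle\nabla\mathcal L_\theta(T_0),H^*\rangle\big]-C\eta^2-o(1)\\&\ge\eta c_3-C\eta^2-o(1).\end{aligned}$$
Fix a small $\eta$ and apply Markov's inequality to the $o(1)$ term. □

*Remark 2:* The gain is uniform in $\lambda$. After averaging over $\delta$, it therefore persists when each classifier is given its best nonrandom penalty in the range of Assumption 1. The experiments in [1] likewise compare classifiers at their best penalties.

*Theorem 4:* Under Assumptions 1 and 2, for all large $p$ there is an estimator $\Theta^\dagger$, not depending on $\Sigma$, such that
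$$\inf_\Sigma\mathbb E\big[\|\widehat\Theta-\Sigma^{-1}\|^2-\|\Theta^\dagger-\Sigma^{-1}\|^2\big]\ge c.$$

*Proof:* Put $b=1\{\|\widehat\Theta\|>3K\}$ and $\Theta_0=(1-b)\widehat\Theta$. Replacing $\widehat\Theta$ by $\Theta_0$ lowers the loss by at least $b$.

Inequality (23) holds with $\Gamma=2\,\mathbb E[\Theta_0-\Sigma^{-1}\mid X]$. Otherwise $\|\widehat\Theta-\mathbb E[\Sigma^{-1}\mid X]\|=o_P(1)$ along some sequence. This contradicts Theorem 2 with $P_\theta=M_\theta=I$, $B_\theta=\Sigma^{-1}$, $u=1$, and $v=1/\tau(\Theta)$ truncated to $[1/(2K),2K]$.

The same minimax argument, over maps with $\|H\|\le1$, gives an $H^*$ for which $\Theta_0+\eta H^*$ gains at least $\eta c-\eta^2$ for every $\Sigma$. Fix a small $\eta$. □

### D. An Explicit Correction When $p<n$

For a pair $e=\{i,j\}$, let $\widehat\Theta^e$ solve (1) under the constraint $\Theta_{ij}=0$, and let $\widehat\Sigma^e$ be its inverse. These matrices do not depend on $S_{ij}$. Put
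$$z_e=\sqrt n\,(\widehat\Sigma^e_{ij}-S_{ij}).$$
If $\widehat\Theta_{ij}=0$, then $\widehat\Theta^e=\widehat\Theta$. So one additional convex fit is needed per selected edge.

For an integer $k$, let $h_k(z)=\operatorname{sign}z$ for $\Lambda<|z|\le\Lambda+1$, and $h_k(z)=0$ for $|z|>\Lambda+1$. On $[-\Lambda,\Lambda]$, let $h_k$ be the unique polynomial of degree less than $k$ for which
$$\int_{\mathbb R}h_k(z)z^l\,dz=0,\qquad0\le l<k.$$
Keep the diagonal of $\widehat\Theta$, and set

$$\Theta^\sharp_{ij}=\widehat\Theta_{ij}-\frac{\eta}{\sqrt n}\,h_k(z_e).\tag{24}$$

*Theorem 5:* Suppose that Assumptions 1 and 2 hold and that $p/n\le1-1/K$. There are $k,\eta,c>0$, depending only on $K$, such that for all large $p$,
$$\inf_\Sigma\mathbb E\big[\|\widehat\Theta-\Sigma^{-1}\|^2-\|\Theta^\sharp-\Sigma^{-1}\|^2\big]\ge c.$$

*Proof:* Let $e$ be uniformly random, $x_e=\sqrt n\,\widehat\Theta_e$ and $x_e^*=\sqrt n\,(\Sigma^{-1})_e$. Then $\mathbb E(x_e^*)^2\le C$, and (4) gives $\mathbb E|x_e|\le C$.

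*1) The estimate as a function of $z_e$.* By (3), $x_e=0$ exactly when $|z_e|\le\Lambda$. Suppose that $z_e>\Lambda$, and put $d=(z_e-\Lambda)/\sqrt n$. Then $\widehat\Theta^e$ satisfies (3) once $S_{ij}$ and $S_{ji}$ are increased by $d$. With $\Delta=\widehat\Theta-\widehat\Theta^e$, monotonicity gives
$$0<\operatorname{tr}(\widehat\Sigma\Delta\widehat\Sigma^e\Delta)\le2d\,\widehat\Theta_{ij}.$$
So $\widehat\Theta_{ij}>0$ and $Y_{ij}=\lambda$, whence $d=(\widehat\Sigma^e-\widehat\Sigma)_{ij}=(\widehat\Sigma\Delta\widehat\Sigma^e)_{ij}$. Cauchy–Schwarz gives $d^2\le2dS_{ii}S_{jj}\widehat\Theta_{ij}$. The case $z_e<-\Lambda$ is symmetric. Thus

$$x_e\operatorname{sign}(z_e)\ge\frac{(|z_e|-\Lambda)_+}{2S_{ii}S_{jj}}.\tag{25}$$

In particular, $z_e=O_P(1)$, uniformly in $\Sigma$.

*2) The conditional law of $z_e$.* Condition on $e$ and on all entries of $S$ other than $S_{ij}=S_{ji}$. Take the Schur complement of $S$ onto $\{i,j\}$, with diagonal entries $a_i,a_j$ and off-diagonal entry $w/\sqrt n$. Then $a_i$, $a_j$ and $z_e+w$ are fixed by the conditioning. By the Wishart density, the conditional density of $w$ is proportional to
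$$\Big(1-\frac{w^2}{na_ia_j}\Big)_+^{(n-p-1)/2}\exp(-x_e^*w).$$
Each of $na_i$ and $na_j$ is a $\chi^2_{n-p+2}$ variable times a number in $[1/K,K]$. So $a_i,a_j\in[c,C]$ w.h.p. For bounded $x_e^*$, the conditional law of $z_e$ is then within $o(1)$, in total variation, of a normal law with variance in $[c,C]$.

Since $z_e$ and $x_e^*$ are tight, so is the mean of this normal law. Hence $\mathbb P(\Lambda+\frac12<|z_e|\le\Lambda+1)\ge c$. The product $h_k(z_e)x_e$ is always nonnegative, so (25) gives
$$\mathbb E[h_k(z_e)x_e]\ge c_4,$$
where $c_4>0$ does not depend on $k$.

*3) The correction is almost unbiased for zero.* Expanding $h_k$ in Legendre polynomials on $[-\Lambda,\Lambda]$ gives $|h_k|\le C^k$. A normal density $\varphi$ with variance at least $c$ satisfies $\sup|\varphi^{(k)}|\le C^k\sqrt{k!}$, whatever its mean. Taylor's formula and the vanishing moments give
$$\Big|\int h_k\varphi\Big|\le\frac{C^k}{\sqrt{k!}}.$$
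Since $x_e^*$ is uniformly integrable, $|\mathbb E[x_e^*h_k(z_e)]|\le C^k/\sqrt{k!}+o(1)$. Fix $k$ so that this is at most $c_4/2$ for large $p$. The gain equals
$$\frac{p-1}{n}\,\mathbb E\big[2\eta h_k(z_e)(x_e-x_e^*)-\eta^2h_k(z_e)^2\big]\ge\frac{p-1}{n}\big(\eta c_4-\eta^2C^{2k}\big).$$
A small fixed $\eta$ completes the proof. □

*Remark 3:* Formula (24) shrinks the weakly selected entries and fills in the zeros so that the mean of each entry barely changes. It desparsifies the estimate, as [1] proposed, but its gain comes from a reduction of variance.

## V. An Example

Take $\Sigma=\Omega=I$, $p/n\to\gamma\in(0,\infty)$ and $\lambda=3\sqrt{(\log p)/n}$. W.h.p., $\lambda$ exceeds every off-diagonal $|S_{ij}|$. Then $\widehat\Theta$ is diagonal and $\|\widehat\Theta-I\|_{\rm op}\to0$. The $\mathcal{DBSDA}$ matrix of [1, eq. (18)] is $2I-S+o_P(1)$ in spectral norm. Since $\tau(2I-S)\to1$ and $\|2I-S\|^2\to1+\gamma$, Theorem 1 gives the limiting rates

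$$\text{SDA: }\ \Phi\Big(-\frac1{2\sqrt{1+4\gamma}}\Big),\qquad\mathcal{DBSDA}\text{: }\ \Phi\Big(-\frac1{2\sqrt{(1+4\gamma)(1+\gamma)}}\Big).$$

Thus $\mathcal{DBSDA}$ is strictly worse here for every $\gamma$.

Moreover, $\tau(A)\le\|A\|$ shows that $I$ maximizes $\Psi_\theta$ in this model. No matrix covered by Theorem 1 improves on SDA by a constant. So the upper bound on $\lambda\sqrt n$ in Theorem 3 cannot be dropped.

## VI. Related Work and Discussion

The standard theory of the Graphical Lasso gives convergence rates under sparsity [5] or irrepresentability [6], and [4] uses desparsification for inference. Cai and Zhang [7] obtain minimax classification rates when the discriminant direction is sparse. These results do not compare two procedures at every parameter value. Dobriban and Wager [8] compute the limiting error of ridge-regularized LDA under random effects. Theorem 1 is a routine calculation of that kind.

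The idea closest to ours is the classical link between admissibility and analyticity, due to Sacks [9], Brown [10], and Berger and Srinivasan [11]. Passing from "not Bayes for any prior" to a dominating rule is the standard minimax argument of Wald's decision theory. The new part is Theorem 2, which gives a separation that does not vanish with the dimension.

Related improvements are known in simpler models. For normal means, empirical Bayes methods compete with all separable rules, including soft thresholding [12]. For regression with independent Gaussian design entries, Celentano and Montanari [13] identify when convex penalties fall short of Bayes message passing. Liu [14] gives conditions under which a correction on the selected support removes a fixed fraction of the Lasso's prediction loss. In our problem, the noise covariance is unknown and the estimator couples its entries through a matrix inverse.

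Several tools are borrowed. Independent posterior draws are the replicas of spin glass theory [19]. Lemma 4 rests on the covariance identity of [16]. Moment matching under Gaussian convolution, used in Theorem 5, is familiar from functional estimation [20].

The results have limits. The constant in Theorem 3 comes from an argument by contradiction, so it is not explicit and may be small. We give no efficient algorithm for (21), and the explicit formula (24) is proved to improve only the Frobenius risk, for $p/n$ bounded below one. Theorem 3 allows an exceptional set of mean differences and does not cover penalties chosen from the training data. We report no numerical experiments.

## VII. Conclusion

For balanced Gaussian classes in proportional dimension, with a penalty of order $m^{-1/2}$, the Graphical Lasso is not asymptotically Bayes for classification under any sequence of priors on the model of Section II. As a result, one correction lowers the misclassification rate of SDA by a constant, for every covariance matrix with spectrum in a fixed interval and for typical mean differences. In this setting, the uniform improvement sought in [1] is attainable.
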